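# One Multithreshold Quadratic Output Neuron Can Replace Exponentially Many Hidden Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multithreshold quadratic sigmoidal neurons were introduced to improve the classification capability of single-hidden-layer networks by a constant factor. This paper shows that the improvement can be exponential. A network with $d$ quadratic sigmoidal hidden neurons and one multithreshold output neuron realizes a dichotomy for which a conventional output neuron needs $2^{\Omega(d^{1/3})}$ hidden neurons at the same input tolerance. The bound allows unrestricted weights and a different, arbitrary activation function in each hidden neuron. Every further increase in the order of the output neuron gives another exponential gain. The same method shows that intersecting two conventional classifiers can require exponentially many hidden neurons.**

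## I. Introduction

How many hidden neurons can a better output neuron save? Sontag [20] showed that $k$ sigmoidal hidden neurons can dichotomize any $2k$ patterns. Chiang and Fu [5] reached $4k+1$ patterns with $k+1$ quadratic sigmoidal hidden neurons, by using an output neuron whose threshold depends on the hidden layer. Their estimate of the resulting saving in parameters is a factor between $6/5$ and $2$. When networks are compared on all training sets of a given size, the saving in neurons is at most a constant factor, by the parameter bound of [21]. That bound does not compare two networks on the same problem.

Known exponential separations change the hidden part of the network. Eldan and Shamir [8] add a second hidden layer of polynomial width, and Fan, Xiong, and Wang [9] give every hidden neuron a quadratic net input. Both results concern mean-square approximation, whereas a classifier only has to produce the right sign. Sign-rank gives exponential bounds for classification when the hidden weights are small integers [10], [12]. For unrestricted sigmoidal networks on $n$ Boolean inputs, Li *et al.* [11] recently obtained the bound $\Omega(n/\log n)$.

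In this paper the gain comes from the output neuron alone. We prove three separations, each of size $d$ against $2^{\Omega(d^{1/3})}$.

1) A multithreshold output neuron, which performs a single squaring, is exponentially stronger than a conventional one.
2) For every fixed $r$, an output neuron of order $r+1$ is exponentially stronger than one of order $r$.
3) The intersection of the decision regions of two small sigmoidal or ReLU networks can require an exponentially large single-hidden-layer network.

In each case the weaker network may choose its weights and activation functions freely. To our knowledge, no superpolynomial separation was known for any of the three comparisons. The third is a counterpart for networks of the intersection theorems for perceptrons [14], [19] and for sign-rank [2], [3].

Section II defines the networks and the training sets. Section III proves the lower bound and an upper bound of the same exponential order. Section IV discusses the scope of the results.

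## II. Output Neurons of Higher Order

A single-threshold quadratic sigmoidal neuron [5] outputs $1/(1+\exp(\mathrm{net}^2-\theta))$, where $\mathrm{net}$ is an affine function of its inputs. In a multithreshold neuron, the constant $\theta$ is replaced by a second affine function $g$. As an output neuron, it therefore decides by the sign of $g-\mathrm{net}^2$. More generally, an output neuron has *order* $r$ if it decides by the sign of a polynomial of degree at most $r$ in its inputs. A conventional output neuron has order one.

Our lower bound applies to all functions

$$F(x)=\sum_{i=1}^k\varphi_i(W_ix),\qquad x\in\mathbb R^d, \tag{1}$$

where each $W_i$ is a real $r\times d$ matrix and each $\varphi_i:\mathbb R^r\to\mathbb R$ is Borel measurable and locally bounded. We call (1) a *$(k,r)$-ridge sum*. "Arbitrary activation function" always means Borel measurable and locally bounded.

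Let $(S_-,S_+)$ be a dichotomy of a finite training set. A function $F$ *realizes it with tolerance* $\delta$ if $F>0$ within distance $\delta$ of $S_+$ and $F<0$ within distance $\delta$ of $S_-$, in the maximum norm. Some tolerance is necessary in a theorem about arbitrary activation functions. Without it, one hidden neuron with a suitable activation function fits any finite set.

We now construct the networks. Fix $r\ge1$, and let $b$ be a sufficiently large integer. Implied constants depend only on $r$. Put

$$t=(r+1)b,\qquad n=12(r+1)t^2,\qquad \Lambda=2^b,\qquad \delta=2^{-b^2}.$$

Take $r+1$ consecutive *zones*, each made of $t+1$ consecutive *stages*. Each stage consists of $r+2$ *blocks*, named $A_1,\dots,A_r,B^+,B^-$ in increasing order. Number all blocks in this order by $\ell=1,\dots,G$. To block $\ell$ attach two *opposite groups* $I_\ell^+$ and $I_\ell^-$ of $8n+r$ input coordinates each. Set

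$$d=2G(8n+r)=\Theta(b^3),\qquad m=Gn,\qquad R=2m^{r+1}.$$

A *window* is an even function $q:\mathbb R\to[0,1]$ with Lipschitz constant at most $4b^2$ such that $q(x)\ge1-\delta$ for $|x|\le1/4$ and $q(x)\le\delta$ for $|x|\ge3/4$. The quadratic sigmoid

$$q(x)=\frac1{1+\exp((2bx)^2-b^2)} \tag{2}$$

is a window. So are $\sigma(4b^2(x+\frac12))-\sigma(4b^2(x-\frac12))$, where $\sigma$ is the logistic sigmoid, and a trapezoid made of four ReLUs. Given a window, define the score

$$f(x)=\Phi\Bigg(\sum_{\ell=1}^G v_\ell\Big(\sum_{j\in I_\ell^+}q(x_j)-\sum_{j\in I_\ell^-}q(x_j)\Big)\Bigg), \tag{3}$$

where the vectors $v_\ell$ and the function $\Phi$ follow one of two designs.

*Design 1:* Let $c_\ell=-R^\ell$ for blocks named $B^-$, and $c_\ell=R^\ell$ otherwise. Put $v_\ell=(c_\ell,c_\ell^2,\dots,c_\ell^{r+1})$ and $\Phi=1-2E$. Here $E$ is the polynomial of degree $r+1$ that expresses the $(r+1)$th elementary symmetric function through the first $r+1$ power sums. For $r=1$,

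$$\Phi(V)=1+V_2-V_1^2 .$$

Thus (2) and (3) give exactly the architecture of [5], with $\mathrm{net}=V_1$ and $g=1+V_2$.

*Design 2 (for $r=1$ only):* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. In stage $s$ of zone $i$, give $B^\pm$ the vector $\pm2R^se_i$, and give $A_1$ the vector $2R^{t+2}e_{3-i}$. Put $\Phi(V)=1+\min(V_1,V_2)$. Then $\{f>0\}$ is the intersection of two conventional decision regions.

In both designs the entries of $v_\ell$ are integers with $O(b\log b)$ bits. As a function of the $d$ window outputs on $[-1,2]^d$, the score has Lipschitz constant $2^{O(b\log b)}$. Hence

$$\text{changing each window output by at most }5b^2\delta\text{ changes the score by less than }1/8. \tag{4}$$

The training set is given by

$$S_\pm=\{x\in\delta\mathbb Z^d\cap[-2\Lambda,2\Lambda]^d:\ \pm f(x)\ge1/2\}. \tag{5}$$

Each coordinate of a pattern has $O(b^2)$ bits. By (4), $f$ realizes this dichotomy with tolerance $\delta$. If another function $F$ does so, then rounding to the lattice and using (4) gives

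$$F(x)f(x)>0\quad\text{whenever }x\in[-2\Lambda,2\Lambda]^d\text{ and }|f(x)|\ge3/4. \tag{6}$$

## III. Classification Capability of the Output Neurons

We first study an idealized network with binary hidden outputs. On a grid of side $N$, its labels form a matrix of sign-rank nearly $N^{r+1}$. We then show that a short ridge sum realizing (5) would produce the same signs with rank nearly $N^r$.

A *word* is a vector $a\in\{0,1\}^m$, divided into $G$ blocks $a_\ell$ of $n$ bits. Write $|a_\ell|$ for the number of ones in $a_\ell$. In both designs $\Phi(\sum_\ell|a_\ell|v_\ell)$ is an odd integer. Its sign is the *label* $\chi(a)$.

*Lemma 1:* Let $a^0$ be a word with at most $r$ ones. There is a list of $t$ distinct stages, on all of which $a^0$ vanishes, with the following property. Let $s\le t$, let $a$ agree with $a^0$ outside the first $s-1$ listed stages, and prescribe a label. Then for one choice of $B\in\{B^+,B^-\}$ in the $s$th listed stage, turning on any one bit in each of its blocks $A_1,\dots,A_r,B$ gives the prescribed label.

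*Proof:* In Design 1, list in increasing order $t$ stages of a zone on which $a^0$ vanishes. After the new bits are turned on, at most $r$ ones lie above the one in $B$. The $r+1$ highest ones therefore include the one in $B$. The lowest of them is a new bit, and all remaining ones lie in strictly lower blocks.

The product of the coefficients $c_\ell$ of these $r+1$ ones exceeds, in absolute value, every other product of $r+1$ active coefficients by a factor of at least $R$. There are fewer than $m^{r+1}$ other products. So this product determines the sign of the nonzero integer $E$, and hence the label. Exchanging $B^+$ and $B^-$ reverses its sign.

In Design 2, choose $i$ so that $a^0$ contributes nothing to $V_i$. List in increasing order $t$ stages of zone $i$ on which $a^0$ vanishes. The new bit in $A_1$ gives $V_{3-i}\ge2R^{t+2}-2R^{t+1}>0$. If the current stage is number $s'$ in its zone, the new bit in $B^\pm$ contributes $\pm2R^{s'}$ to $V_i$. All other bits contribute at most $2mR^{s'-1}\le R^{s'}$ in absolute value. The label is therefore $\pm1$. □

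Let $5\le N\le2^b$. Let $U$ be the $N\times N$ matrix with zero diagonal and all other entries $1/(N-1)$. For a signed measure $\psi$ on binary strings of a given length, put

$$T(\psi)=\sum_a\psi(a)\bigotimes_j\big(a_jI+(1-a_j)U\big),$$

where $j$ runs over the bits. The spectral norm satisfies $\|T(\psi)\|\le\|\psi\|_1$, and $T(\psi\otimes\psi')=T(\psi)\otimes T(\psi')$. On one block, let $o$ be the unit mass at zero, and let $u$ be the uniform distribution on strings with a single one.

*Lemma 2:* There is a signed measure $\varepsilon$ on $r+1$ blocks with $\|\varepsilon\|_1\le1/2$ and

$$\big\|T\big(o^{\otimes(r+1)}-u^{\otimes(r+1)}-\varepsilon\big)\big\|\le2(r+1)2^{-t}.$$

*Proof:* Markov's inequality [6] gives $|P'(0)|\le4t^2\max_{[0,1/2]}|P|$ for polynomials of degree at most $t$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\alpha$ on $[0,1/2]$ with $\|\alpha\|_1\le4t^2$ and $P'(0)=\int P\,d\alpha$ for all such $P$.

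Let $\beta_p$ be the law of $n$ independent bits of mean $p$. Its derivative at $p=0$ is $n(u-o)$. Put $\varepsilon_0=-n^{-1}\int\beta_p\,d\alpha(p)$, so that $\|\varepsilon_0\|_1\le1/(3(r+1))$.

The symmetric matrices $T(\beta_p)$ have a common orthonormal eigenbasis, with eigenvalues

$$P_j(p)=\Big(p-\frac{1-p}{N-1}\Big)^j,\qquad0\le j\le n.$$

Thus the eigenvalues of $T(o-u-\varepsilon_0)$ are $n^{-1}(\int P_j\,d\alpha-P_j'(0))$. They vanish for $j\le t$. For $j>t$, we have $|P_j|\le2^{-j}$ on $[0,1/2]$ and $|P_j'(0)|\le5j4^{-j}\le3\cdot2^{-j}$. Hence $\|T(o-u-\varepsilon_0)\|\le2^{-t}$.

Take $\varepsilon=(u+\varepsilon_0)^{\otimes(r+1)}-u^{\otimes(r+1)}$. Then $\|\varepsilon\|_1\le e^{1/3}-1<1/2$. Replacing the factors $o$ by $u+\varepsilon_0$ one at a time gives the stated spectral bound. □

For $z\in\mathbb Z^m$, let $a(z)$ be the word whose ones mark the zero coordinates of $z$. The next theorem is close in spirit to the sign-rank bound of Chattopadhyay and Mande [4] for decision lists of equalities. Here, however, we need the exact power of $N$. The stage-by-stage argument goes back to Beigel [1], and the use of a dual measure that is bounded below to Razborov and Sherstov [17].

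*Theorem 1:* Every real matrix indexed by $x,y\in\{1,\dots,N\}^m$ whose $(x,y)$ entry has the strict sign $\chi(a(x-y))$ has rank at least $(N/m)^{r+1}$.

*Proof:* Fix a word $a^0$ with at most $r$ ones, and take the stages given by Lemma 1. Let $\mu_0$ be the mass $-\chi(a^0)$ at $a^0$.

Suppose that $\mu_{s-1}$ is supported on words agreeing with $a^0$ outside the first $s-1$ listed stages. For each of its atoms, choose $B$ in the $s$th stage so that the label in Lemma 1 is the sign of the atom's mass. On the blocks $A_1,\dots,A_r,B$, this atom has the factor $o^{\otimes(r+1)}$. Split that factor into $u^{\otimes(r+1)}$, $\varepsilon$, and the remainder of Lemma 2. Summing over the atoms gives $\mu_{s-1}=\theta_s+\mu_s+\omega_s$, where

$$\chi\theta_s\ge0,\qquad\|\mu_s\|_1\le\tfrac12\|\mu_{s-1}\|_1,\qquad\|T(\omega_s)\|\le2(r+1)2^{-t}\|\mu_{s-1}\|_1.$$

The measure $\mu_s$ has the support required for the next step. After $t$ steps, put

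$$\psi_{a^0}=-\mu_0+\sum_s\theta_s=-\mu_t-\sum_s\omega_s.$$

The first expression shows that $\chi\psi_{a^0}$ is nonnegative and is at least $1$ at $a^0$. The second shows that $\|T(\psi_{a^0})\|\le(4r+5)2^{-t}$.

Let $\lambda$ be the law of $m$ independent bits of mean $1/N$, and let $\mathbf 1_a$ be the unit mass at $a$. Define

$$\psi=\sum_{|a|\le r}\lambda(a)\psi_a+\sum_{|a|>r}\lambda(a)\chi(a)\mathbf 1_a.$$

Then $\chi\psi\ge\lambda$ everywhere. Since $2^{-t}\le N^{-(r+1)}$,

$$\|T(\psi)\|\le\Big(4r+5+\binom m{r+1}\Big)N^{-(r+1)}\le(m/N)^{r+1}.$$

The $(x,y)$ entry of $T(\psi)$ is $\psi(a)/(\lambda(a)N^m)$ with $a=a(x-y)$. It has sign $\chi(a)$ and absolute value at least $N^{-m}$.

Forster *et al.* [10] proved that if all entries of an $X\times X$ real matrix $T$ have absolute value at least $\gamma>0$, then every matrix with the same signs has rank at least $\gamma X/\|T\|$. Applying this with $X=N^m$ completes the proof. □

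We now pass to ridge sums. The difficulty is that their terms may be enormous and may nearly cancel, so that no approximation need preserve their signs. The next two lemmas find a large flat piece of the input space on which this does not happen.

Let $\Omega=[-\Lambda,\Lambda]^d$, and let $\Delta=2\Lambda\sqrt d$ be its diameter. By enlarging row spaces and changing the $\varphi_i$, we may assume that each $W_i$ in (1) has $r$ orthonormal rows. A *fiber* of a set $K$ is a nonempty set $K\cap\{x:W_ix=y\}$.

*Lemma 3:* There is a compact convex set $K\subset\Omega$ with $\operatorname{vol}K\ge\frac12\operatorname{vol}\Omega$, all of whose fibers have $(d-r)$-dimensional volume at least $\kappa=\operatorname{vol}\Omega/(2k\Delta^r)$.

*Proof:* By Blaschke's selection theorem [18], the continuous functional

$$\Psi(K)=\operatorname{vol}K-\kappa\sum_i\operatorname{vol}_r(W_iK)$$

attains its maximum over nonempty compact convex subsets of $\Omega$. A maximizer satisfies $\operatorname{vol}K\ge\Psi(K)\ge\Psi(\Omega)\ge\frac12\operatorname{vol}\Omega$.

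Fix $i$, and let $C\subset W_iK$ be the set of points whose fibers have volume at least $\kappa$. It is closed by upper semicontinuity and convex by the Brunn–Minkowski inequality [18]. It is nonempty because $\Psi(K)>0$.

If $C\ne W_iK$, then $W_iK\setminus C$ has some positive measure $v$. Replacing $K$ by $K\cap W_i^{-1}C$ loses less than $\kappa v$ in volume, lowers the $i$th penalty by $\kappa v$, and raises no other penalty. This contradicts maximality. □

The following lemma starts from the classical fact that a ridge sum is annihilated by differentiating, or differencing, once along the kernel of each term [7].

*Lemma 4:* Let $K\subset\Omega$ be compact and convex, and suppose that the ridge sum (1) is not identically zero on $K$. Put $L=\lceil k\Delta/\delta\rceil$. There are a fiber $Z$ of $K$, a finite list $H$ of vectors of length at most $\delta$, and a number $M>0$ such that

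$$(16L)^{-k}M\le\frac1{|H|}\sum_{h\in H}|F(x+h)|\le M\qquad\text{for every }x\in Z. \tag{7}$$

*Proof:* Write $\nabla_hF(x)=F(x+h)-F(x)$. Put

$$Q_i=\{h\in\ker W_i:|h|\le\Delta/L\},\qquad K_j=K+Q_{j+1}+\dots+Q_k,$$

$$M_j=\sup\{|\nabla_{h_1}\cdots\nabla_{h_j}F(x)|:\ x\in K_j,\ h_i\in Q_i\}.$$

Then $M=M_0$ is positive and finite. Also $M_k=0$, because the differences commute and the $i$th one annihilates the $i$th term of (1). Let $j$ be the least index with $M_j<M_{j-1}/(8L)$. Then $M_{j-1}\ge(8L)^{1-j}M$.

Choose $h_1,\dots,h_{j-1}$ and $p\in K_{j-1}$ so that $F_*=\nabla_{h_1}\cdots\nabla_{h_{j-1}}F$ satisfies $|F_*(p)|\ge M_{j-1}/2$. Write $p=p_0+h+y$ with $p_0\in K$, $h\in Q_j$, and $y\in Q_{j+1}+\dots+Q_k$. Let $Z=K\cap\{x:W_jx=W_jp_0\}$.

For $x\in Z$, the segment from $p_0+y$ to $x+y$ lies in $K_j$, and it splits into $L$ steps belonging to $Q_j$. One more such step joins $p_0+y$ to $p$. Each step changes $F_*$ by at most $M_j$. Hence

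$$|F_*(x+y)|\ge M_{j-1}/2-(L+1)M_j\ge M_{j-1}/4.$$

Let $H$ list the $2^{j-1}$ vectors $y+\sum_{i\in J}h_i$ with $J\subset\{1,\dots,j-1\}$. They have length at most $k\Delta/L\le\delta$. Since $F_*(x+y)$ is a signed sum of the values $F(x+h)$, $h\in H$, the lower bound in (7) follows. The upper bound holds because $x+H\subset K_0$. □

We have no control over which fiber Lemma 4 selects. The opposite groups in (3) ensure that every large fiber contains a copy of the problem in Theorem 1.

*Lemma 5:* Suppose that $\rho=\Lambda/(4kd^{3r+3})$ is at least $1$, and let $Z$ be a fiber of the set $K$ in Lemma 3. There is an affine map $X:\mathbb R^m\to\mathbb R^d$ that takes $[-\rho,\rho]^m$ into $Z$ and satisfies

$$\chi(a(z))\,f(X(\xi)+h)\ge3/4 \tag{8}$$

whenever $\xi\in[-\rho,\rho]^m$, $z\in\mathbb Z^m$, $\|\xi-z\|_\infty\le1/4$, and $\|h\|_\infty\le\delta$.

*Proof:* Let $Z\subset\{Wx=y\}$. Choose $r$ columns of $W$ whose minor is largest in absolute value. Call these coordinates *dependent* and the others *free*. By Cramer's rule, each dependent coordinate is an affine function of the free ones, with linear coefficients in $[-1,1]$.

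Projection onto the free coordinates multiplies volume by the absolute value of this minor, which is at least $d^{-r/2}$ by the Cauchy–Binet formula. So the projection $Z'$ of $Z$ fills at least a fraction $1/(2kd^r)$ of $[-\Lambda,\Lambda]^{d-r}$.

Put $\rho_i=\rho d^{2i}$, so that $\rho_{r+1}=\Lambda/(4kd^{r+1})$. Let $Z''$ be the convex set of points $x$ with $x+[-\rho_{r+1},\rho_{r+1}]^{d-r}\subset Z'$. It is obtained by shortening all chords by at most $2\rho_{r+1}$ in each coordinate direction in turn. Hence it fills at least a fraction

$$\frac1{2kd^r}-\frac{d\rho_{r+1}}\Lambda=\frac1{4kd^r}$$

of the cube, and meets at least this fraction of the open orthants.

Pajor's lemma [15] states that a family of sign vectors shatters at least as many sets of coordinates as it has members. Apply it to the orthants that $Z''$ meets. Every group has at least $8n$ free coordinates. By Hoeffding's inequality, a uniformly random set of free coordinates has fewer than $2n$ members in some group with probability at most $2Ge^{-n}$. This is less than $1/(4kd^r)$, since $k\le2^b$ and $n\ge b^2$. So some shattered set $Y$ has at least $2n$ members in every group.

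A convex set that meets every open orthant of $\mathbb R^Y$ contains the origin. Hence there is $p\in Z$ whose free part lies in $Z''$ and whose coordinates in $Y$ are zero. Moving each free coordinate of $p$ by at most $\rho_{r+1}$, and adjusting the dependent ones, keeps the point in $Z$.

Among the $r+1$ intervals $(\rho_i,\rho_{i+1}]$, $0\le i\le r$, one contains no value $|p_j|$ with $j$ dependent. Fix this $i$. Call a dependent coordinate *near* if $|p_j|\le\rho_i$, and *far* if $|p_j|>\rho_{i+1}$. We assign the free coordinates of $x=X(\xi)$ as follows.

1) For each $\ell$, let $n$ coordinates of $Y\cap I_\ell^+$ carry the $\ell$th block of $\xi$.
2) For each near coordinate, reserve a separate unused coordinate of $Y$ in the opposite group, called its *twin*.
3) Give every other free coordinate a constant value of modulus at least $1$, within distance $1$ of its value at $p$.

It remains to define the twins. Let $J$ and $J'$ list the near coordinates and their twins. The equations $Wx=y$ give

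$$x_J=p_J+Cx_{J'}+s(\xi),$$

where $C$ has entries in $[-1,1]$, and $s$ is affine with $\|s(\xi)\|_\infty\le d\rho$ on $[-\rho,\rho]^m$. For a diagonal matrix $\Xi$, the determinant $\det(I-C\Xi)$ is affine in each diagonal entry. Its average over all diagonal sign matrices is therefore $1$. Choose a sign matrix for which it is at least $1$, and set

$$x_{J'}=\Xi x_J,\qquad x_J=(I-C\Xi)^{-1}(p_J+s(\xi)).$$

The entries of the inverse are $O(1)$. So the twins and the far coordinates differ from their values at $p$ by $O(d\rho_i)$, which is less than $\rho_{i+1}-1$. Thus $X(\xi)\in Z$, and every far coordinate has modulus at least $1$.

Since $q$ is even, each near coordinate cancels its twin exactly in (3). The coordinates carrying $\xi$ have window outputs within $\delta$ of the bits of $a(z)$. All remaining window outputs are at most $\delta$. Adding $h$ changes each output by at most $4b^2\delta$. By (4), the score is within $1/8$ of an odd integer of sign $\chi(a(z))$. □

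The last lemma replaces the activation functions by polynomials. It needs a bound only on the whole sum, and none on the separate terms. The underlying principle, that rotation-invariant polynomial kernels preserve ridge structure, is classical; compare [13].

*Lemma 6:* Let $\rho\ge1$ and $0<\gamma<1$. Let $\bar F$ be a $(k,r)$-ridge sum on $\mathbb R^m$ with $|\bar F|\le1$ on the Euclidean ball $\mathcal B=\{|\xi|\le\rho\}$. There is a $(k,r)$-ridge sum $P$ whose terms are polynomials of degree at most

$$D=O\big(\rho\,(\log(1/\gamma)+m\log(2\rho))\big)$$

with the following property. If $z\in\mathcal B$, $\tau\in\{\pm1\}$, and $\tau\bar F\ge\gamma$ at all points of $\mathcal B$ within distance $1/4$ of $z$, then $\tau P(z)>0$.

*Proof:* Regard $\bar F$ as a function on the sphere of radius $\rho$ in $\mathbb R^{m+1}$ that ignores the last coordinate. Put $\nu=\lceil16\pi\rho\rceil$, and let $s$ be the least integer with $4^s>(5\nu)^{m+1}/\gamma$. The power of the Fejér kernel

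$$Q(\cos\theta)=\Big(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Big)^{2s}$$

defines a polynomial $Q$ of degree $D=(\nu-1)s$ that is nonnegative on $[-1,1]$. With $d\omega$ the uniform probability measure on the sphere, consider

$$\int\bar F(\omega)\,Q(\omega\cdot\zeta/\rho^2)\,d\omega. \tag{9}$$

Take one term of $\bar F$, with row space $\mathcal U\subset\mathbb R^m$. Its contribution to (9) is a polynomial of degree at most $D$ in $\zeta$, invariant under all orthogonal maps that fix $\mathcal U$ pointwise. For $|\zeta|=\rho$, we may therefore replace $\zeta$ by $\zeta_{\mathcal U}+\eta e_{m+1}$, where $\zeta_{\mathcal U}$ is the projection onto $\mathcal U$ and $\eta^2=\rho^2-|\zeta_{\mathcal U}|^2$. The polynomial is even in $\eta$. On the sphere it is thus a polynomial of degree at most $D$ in $\zeta_{\mathcal U}$ alone. Evaluating (9) at $\zeta=(z,\sqrt{\rho^2-|z|^2})$ therefore defines a ridge sum $P(z)$ of the required form.

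Points of the sphere at angle at most $1/(4\rho)$ from $\zeta$ project to within distance $1/4$ of $z$. At any larger angle $\theta$, the kernel is at most $(\pi/(\nu\theta))^{2s}\le16^{-s}$. At angles up to $1/\nu$, it is at least $4^{-s}$. This smaller cap has measure at least $(5\nu)^{-(m+1)}$, because the unit sphere has a $1/(2\nu)$-net with at most $(1+4\nu)^{m+1}$ points. Hence

$$\tau P(z)\ge\gamma\,4^{-s}(5\nu)^{-(m+1)}-16^{-s}>0.\qquad\square$$

We can now prove the main result.

*Theorem 2:* Fix $r\ge1$, and let $b$ be sufficiently large. For either design and any window, every $(k,r)$-ridge sum that realizes the dichotomy (5) with tolerance $\delta$ has

$$k>2^{b/(r+3)}.$$

*Proof:* Suppose that $F$ realizes it with $k\le2^{b/(r+3)}$. Then $\rho=\Lambda/(4kd^{3r+3})\ge2^{b/2}$.

Take $K$ from Lemma 3. The points with some $|x_j|<1$ fill at most a fraction $d/\Lambda$ of $\Omega$, so $K$ contains a point with all $|x_j|\ge1$. There $f\ge7/8$, by (4) and $\Phi(0)=1$. By (6), $F$ is positive at that point. Lemma 4 therefore supplies $Z$, $H$, and $M$, and Lemma 5 supplies $X$. Define

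$$\bar F(\xi)=\frac1{M|H|}\sum_{h\in H}F(X(\xi)+h).$$

All translates of one term of $F$ depend on the same $r$ linear forms. Thus $\bar F$ is again a $(k,r)$-ridge sum. By (7), $|\bar F|\le1$ on $[-\rho,\rho]^m$.

Let $\xi$ in this cube lie within distance $1/4$ of an integer point $z$. By (6) and (8), all the values $F(X(\xi)+h)$ have the same sign $\chi(a(z))$. They do not cancel, so (7) gives

$$\chi(a(z))\bar F(\xi)\ge\gamma,\qquad\gamma=(16L)^{-k}.$$

Here $\log(1/\gamma)=O(kb^2)$. Lemma 6 now gives a polynomial ridge sum $P$ of degree $D=O(\rho kb^4)$ that has sign $\chi(a(z))$ at every integer point with $|z|\le\rho$.

Put $N=\lfloor\rho/m\rfloor$. The matrix $P(x-y)$, with $x,y\in\{1,\dots,N\}^m$, satisfies the hypothesis of Theorem 1. On the other hand, for each fixed $y$, a term of $P(x-y)$ is a polynomial of degree at most $D$ in $r$ linear forms of $x$ that do not depend on $y$. Each term therefore has rank at most $(D+1)^r$, and

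$$(N/m)^{r+1}\le k(D+1)^r.$$

This gives $\rho\le k^{r+1}b^{O(1)}$, and hence $2^b\le k^{r+2}b^{O(1)}$. For large $b$, this contradicts $k\le2^{b/(r+3)}$. □

*Corollary 1:* In each statement below, both networks must realize the dichotomy with tolerance $\delta$. The second network has one hidden layer and may use arbitrary weights, arbitrary activation functions, and direct input-to-output connections.

1) A network with $d$ single-threshold quadratic sigmoidal hidden neurons and one multithreshold output neuron realizes a dichotomy for which a conventional output neuron needs $2^{\Omega(d^{1/3})}$ hidden neurons.
2) For each fixed $r$, a network with $d$ such hidden neurons and an output neuron of order $r+1$ realizes a dichotomy for which an output neuron of order $r$ needs $2^{\Omega(d^{1/3})}$ hidden neurons.
3) The conjunction of two conventional classifiers, sharing $2d$ logistic or $4d$ ReLU hidden neurons, realizes a dichotomy for which one conventional classifier needs $2^{\Omega(d^{1/3})}$ hidden neurons.

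*Proof:* A polynomial of degree at most $r$ in $k$ hidden outputs and $d$ inputs has at most $(k+d+1)^r$ monomials. Each monomial depends on at most $r$ linear forms of $x$. Theorem 2 therefore gives $(k+d+1)^r>2^{b/(r+3)}$, where $b=\Theta(d^{1/3})$. Use Design 1 with the window (2) for the first two statements. Use Design 2 with the logistic or ReLU window for the third. □

For the dichotomy in the first statement, the exponential order is exact.

*Theorem 3:* For $r=1$, Design 1, and the window (2), the least number of logistic hidden neurons with which a conventional network realizes (5) with tolerance $\delta$ is $2^{\Theta(d^{1/3})}$.

*Proof:* Only the upper bound remains. The function (2) is analytic and bounded by $1$ in the strip $|\operatorname{Im}x|\le1/(8b^2)$. Indeed, the exponential has positive real part when $|\operatorname{Re}x|\le1$, and modulus at least $e^{2b^2}$ otherwise.

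By Bernstein's theorem [6], a function that is analytic and bounded by $1$ in the Bernstein ellipse of parameter $\varrho$ has polynomial approximations of degree $D$ with error at most $2\varrho^{-D}/(\varrho-1)$. So $q$ can be approximated within $\delta$ on $[-3\Lambda,3\Lambda]$ with degree $D=O(\Lambda b^4)$. By (4), substituting this polynomial in (3) preserves the required signs with a positive margin.

The result is a sum of at most $d^2$ polynomials of degree at most $2D$, each in two coordinates. Each of these is a sum of $2D+1$ polynomials in one linear form. Each of those is a locally uniform limit of combinations of $2D+1$ logistic neurons (see [16] for both facts). Hence $d^2(2D+1)^2=2^{O(b)}$ neurons suffice. □

A fully connected network of the type in [5], with $d$ inputs and $d$ hidden neurons, has $O(d^2)$ parameters. On the dichotomy (5), its saving over the conventional sigmoidal network is therefore a factor $2^{\Theta(d^{1/3})}$, both in neurons and in parameters.

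## IV. Concluding Remarks and Future Works

An output neuron that compares an input-dependent threshold with a squared net input can do the work of exponentially many hidden neurons. No choice of hidden activation functions or weights removes this gap, and it recurs at every order. Theorem 2 also covers networks with multithreshold neurons in the hidden layer, whose study was proposed in [5]. Each such neuron depends on two linear forms. With a conventional output neuron, these networks therefore need exponential size to match a small network with a cubic output neuron.

The bounds concern error-free classification with a positive tolerance. The patterns have polynomially many bits, but their range is exponentially larger than the tolerance. A large range is needed, since for $\Lambda$ polynomial in $d$ the proof of Theorem 3 gives a conventional network of polynomial size. No lower bound for Boolean inputs is claimed.

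Two questions remain open.

1) Does a single-threshold quadratic output neuron already give an exponential gain? Design 1 uses the additional thresholds to cancel the diagonal terms of $\mathrm{net}^2$.
2) Can another dichotomy raise the exponent $d^{1/3}$ to $d$?

## References

[1] R. Beigel, "Perceptrons, PP, and the polynomial hierarchy," *Comput. Complexity*, vol. 4, pp. 339–349, 1994.

[2] M. Bun and M. Juvekar, "UPP$^{\mathrm{cc}}$ is not closed under intersection," arXiv:2610.37634, 2026.

[3] M. Bun, N. S. Mande, and J. Thaler, "Sign-rank can increase under intersection," arXiv:1903.00544, 2019.

[4] A. Chattopadhyay and N. S. Mande, "A short list of equalities induces large sign rank," in *Proc. FOCS*, 2018.

[5] C.-C. Chiang and H.-C. Fu, "Using multithreshold quadratic sigmoidal neurons to improve classification capability of multilayer perceptrons," *IEEE Trans. Neural Networks*, vol. 5, no. 3, pp. 516–519, 1994.

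[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Berlin: Springer, 1993.

[7] P. Diaconis and M. Shahshahani, "On nonlinear functions of linear combinations," *SIAM J. Sci. Statist. Comput.*, vol. 5, pp. 175–191, 1984.

[8] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. COLT*, 2016.

[9] F. Fan, J. Xiong, and G. Wang, "Universal approximation with quadratic deep networks," arXiv:1808.00098, 2018.

[10] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon, "Relations between communication complexity, linear arrangements, and computational complexity," in *Proc. FSTTCS*, 2001, pp. 171–182.

[11] J. Li, D. Reichman, R. Williams, and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910, 2026.

[12] E. Malach and S. Shalev-Shwartz, "Learning Boolean circuits with neural networks," arXiv:1910.11923, 2019.

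[13] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, pp. 68–94, 1999.

[14] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[15] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Paris: Hermann, 1985.

[16] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.

[17] A. A. Razborov and A. A. Sherstov, "The sign-rank of AC$^0$," *SIAM J. Comput.*, vol. 39, pp. 1833–1855, 2010.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge: Cambridge Univ. Press, 2014.

[19] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.*, vol. 42, pp. 2329–2374, 2013.

[20] E. D. Sontag, "Feedforward nets for interpolation and classification," *J. Comput. Syst. Sci.*, vol. 45, pp. 20–48, 1992.

[21] E. D. Sontag, "Shattering all sets of $k$ points in 'general position' requires $(k-1)/2$ parameters," *Neural Computation*, vol. 9, pp. 337–348, 1997.
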